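# A Short Proof of the Sample Complexity Bounds for Policy Learning with $\mu$-Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li [Li26] showed that learning a realizable policy class with $\mu$-resets takes $\exp(\Omega(H))$ trajectories under bounded all-policy concentrability, and $\exp(\Theta(\sqrt H))$ under bounded pushforward concentrability. The two lower bounds were sketched using two different constructions. We derive both from one construction, in which realizability is immediate and the information-theoretic argument needs only coupling and a union bound. The proof uses a uniform reset distribution and applies to randomized and improper learners. We also include a proof of Li's upper bound, so the account is self-contained.

## 1 Introduction

The $\mu$-resets protocol of Kakade and Langford [KL02] helps a reinforcement learning agent explore by letting it start from a well-spread distribution over states.

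**Definition 1 ($\mu$-Resets).** Each layer $h$ has a distribution $\mu_h$ over its states, and $\mu_1$ is the initial distribution. In each round the learner chooses $h$, receives a state drawn from $\mu_h$, and plays from there to the end of the episode.

Given a policy class $\Pi$, the question is how many rounds it takes to find an *$\varepsilon$-optimal* policy, meaning a $\widehat\pi$ with $V^{\widehat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$. Conservative Policy Iteration [KL02] and Policy Search by Dynamic Programming (PSDP) [BKSN03] need only polynomially many, provided that $\mu$ has good coverage and $\Pi$ is closed under policy improvement.

*Notation.* An MDP $M$ has finite layers $\mathcal X_1,\dots,\mathcal X_H$, an action set $\mathcal A$ of size $A$, and transition kernel $P$. Every trajectory, wherever it starts, has total reward in $[0,1]$. We write $V_h^\pi(x)$ for the value of $\pi$ at $x\in\mathcal X_h$. When $\pi$ is run from $\mu_1$, its expected return is $V^\pi$ and the law of its state at layer $h$ is $d_h^\pi$. The class $\Pi$ is *realizable* if it contains a policy $\pi^\star$ that is optimal from every state.

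Krishnamurthy, Li and Sekhari [KLS25] proved an exponential lower bound for arbitrary classes and asked about realizable ones. Li [Li26] answered with two lower bounds and an upper bound. That paper sketches the lower bounds, and refers to the analyses in [SDM+21, JLR+23, KLS25] for the information-theoretic part.

**Our results.** We prove all three theorems of [Li26]. They concern two measures of coverage.

**Definition 2 (All-policy concentrability).** $C_{\mathsf{all}}=\max_{\pi,h}\|d_h^\pi/\mu_h\|_\infty$, where $\pi$ ranges over all Markov policies.

**Definition 3 (Pushforward concentrability).** $C_{\mathsf{push}}=\max_{h<H}\max_{x\in\mathcal X_h,\,a\in\mathcal A}\|P(\cdot\mid x,a)/\mu_{h+1}\|_\infty$.

In the lower bounds, $\mu_h$ is uniform on $\mathcal X_h$ in every instance, so the learner knows it. The learner may be randomized and may output a policy outside $\Pi$. We allow error $1/2$, which includes the error $1/8$ of [Li26].

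**Theorem 1 (Lower bound for $C_{\mathsf{all}}$).** *For every large $H$ there are a class $\Pi$ of $2^H$ policies and a family of horizon-$H$ MDPs with two actions and $2^{O(H)}$ states, in each of which $\Pi$ is realizable and $C_{\mathsf{all}}\le4$. Finding a $1/2$-optimal policy with constant probability on every member of the family takes $2^{\Omega(H)}$ trajectories in the worst case.*

**Theorem 2 (Upper bound for $C_{\mathsf{push}}$).** *Let $\varepsilon,\delta\in(0,1)$. If $\Pi$ is realizable and $C_{\mathsf{push}}\le C$, then an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ from*

$$O\!\left(\frac{(AC)^{2\sqrt H}H^{3/2}}{\varepsilon^2}\log\frac{H|\Pi|}{\delta}\right)\quad\text{trajectories.}$$

**Theorem 3 (Lower bound for $C_{\mathsf{push}}$).** *For every large $H$ there are a class $\Pi$ of $2^{\lfloor\sqrt H\rfloor}$ policies and a family of horizon-$H$ MDPs with two actions and $2^{O(\sqrt H)}$ states, in each of which $\Pi$ is realizable and $C_{\mathsf{push}}\le8$. Finding a $1/2$-optimal policy with constant probability on every member of the family takes $2^{\Omega(\sqrt H)}$ trajectories in the worst case.*

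Our contribution is the proof of Theorems 1 and 3, which is simpler in three ways.

1. **There is one construction.** The two theorems are two settings of its parameters, so the separate all-policy construction of [Li26, §2] is not needed.
2. **Realizability needs no calculation.** We penalize the first wrong action instead of rewarding a run of correct ones. A policy that never errs is never penalized, and so is optimal everywhere. The last block needs no special dynamics.
3. **There is one error estimate.** Guessing the key and detecting a weak signal in the last block are separate arguments in [Li26], the second by hypothesis testing. Here both are cases of Lemma 1. The short coupling in Lemma 2 then replaces the imported analysis of rich observations.

The construction is a reworking of the recursive lock in [Li26, §4]. The periodic key, the geometric decay, and the cancellation between consecutive blocks come from there, and our two traps play the roles of its real and decoy states. Hiding latent states behind a random decoder follows [SDM+21, JLR+23, KLS25]. Lazy sampling, and coupling two experiments until a bad event, are standard in cryptography [Sho04, BR06]. The algorithm and argument for Theorem 2 are Li's, and we claim no novelty for them.

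**Statement of AI Use.** This note, including its proofs, was produced by Claude, an AI model.

## 2 Lower Bound under All-Policy Concentrability

We prove a statement with free parameters. Theorem 1 follows at the end of this section, and Theorem 3 in Section 4.

**Proposition 1.** *Let $A,B\ge2$ and $1\le L\le H/2$ be integers, and put*

$$K=\lfloor H/L\rfloor,\qquad D=\min\{A^L,\,B^{K-1}\},\qquad N=4BHD^2 .$$

*There are a class $\Pi$ of $A^L$ policies and a family of horizon-$H$ MDPs, with $A$ actions, $N$ states per layer and uniform resets, such that:*

1. *In every member, $\Pi$ is realizable, $C_{\mathsf{all}}\le4$ and $C_{\mathsf{push}}\le4B$.*
2. *If an algorithm uses at most $T$ trajectories and, on every member, returns a $1/2$-optimal policy with probability at least $\rho$, then $T+1\ge\rho D/4$.*

**Lower bound construction.** Layer $h$ belongs to *block* $\lceil h/L\rceil$. A *key* is a string $\theta\in\mathcal A^L$, extended periodically by $\theta_{h+L}=\theta_h$. The policy $\pi^\theta$ plays $\theta_h$ throughout layer $h$, and $\Pi=\{\pi^\theta:\theta\in\mathcal A^L\}$. A *mistake* is an action $a_h\ne\theta_h$ at a layer $h<H$.

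Set $p_1=1$ and $p_{k+1}=B^{1-k}$ for $k\ge1$. The latent states in block $k$ are $\mathsf{trap}_k$, $\mathsf{trap}_{k+1}$, $\mathsf{safe}$ and $\mathsf{lost}$. The last two are absorbing. At a layer $h<H$ of block $k$, the traps move as follows.

| | correct action | mistake |
|---|---|---|
| $\mathsf{trap}_k$ | stays if $h<kL$; becomes $\mathsf{safe}$ if $h=kL$ | $\mathsf{lost}$ with probability $p_k$, otherwise $\mathsf{safe}$ |
| $\mathsf{trap}_{k+1}$ | stays | $\mathsf{safe}$ |

The only reward comes at layer $H$. It is $0$ in $\mathsf{lost}$ and $1$ in every other state. Thus, for a fixed action sequence,

$$\Pr(\text{reward }0\mid\text{start in }\mathsf{trap}_i)=p_i\cdot\mathbf 1\{\text{the first mistake is in block }i\}. \tag{1}$$

The latent reset law $\nu_1$ is the point mass on $\mathsf{trap}_1$. For $h\ge2$ in block $k$, let

$$\nu_h(\mathsf{trap}_k)=\alpha_k:=\frac{p_{k+1}}{4p_k},\qquad \nu_h(\mathsf{trap}_{k+1})=\nu_h(\mathsf{lost})=\frac14,\qquad \nu_h(\mathsf{safe})=\frac12-\alpha_k .$$

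So $\alpha_1=1/4$, and $\alpha_k=1/(4B)$ for $k\ge2$. These weights make a first mistake in block $k$ exactly as costly as a first mistake in block $k+1$.

To hide the latent state, make $N\nu_h(s)$ *copies* of each latent state $s$ at layer $h$. This gives $N$ copies per layer, and at least $HD^2$ for each $s$ in the support of $\nu_h$. A *naming* $\sigma$ consists of a bijection $\sigma_h$, for each $h$, from these copies to a fixed set $\mathcal X_h$. In the MDP $M_{\theta,\sigma}$, entering $s$ means choosing a uniformly random copy of $s$, and the state shown to the learner is the name of that copy. A reset from $\mu_h=\mathrm{Unif}(\mathcal X_h)$ is then the same as entering $s\sim\nu_h$. The family consists of all the MDPs $M_{\theta,\sigma}$.

**Realizability and coverage.** From $\mathsf{lost}$, every policy earns $0$. From any other state $\pi^\theta$ earns $1$, because it makes no mistakes. Hence $\pi^\theta$ is optimal everywhere, and $V^{\pi^\theta}=1$.

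On the names of the copies of $s$ at layer $h$, any transition law or occupancy measure has density at most $1/\nu_h(s)$ with respect to $\mu_h$. Every latent state that a transition can enter has mass at least $1/(4B)$, so $C_{\mathsf{push}}\le4B$. From layer 1 one can reach only $\mathsf{trap}_1$ (during block 1), $\mathsf{safe}$ and $\mathsf{lost}$. Each has mass at least $1/4$, so $C_{\mathsf{all}}\le4$. This proves part 1.

**What does one reward reveal?** A *query* $(h,a)$ is a reset layer $h$ together with a fixed action sequence $a=(a_h,\dots,a_H)$. Let $\ell_\theta(h,a)$ be the probability that it earns reward $0$. Let $k$ be the block of $h$, and let $j\ge k$ be the block of the first mistake, with $j=\infty$ if there is none. By (1), $\ell_\theta(1,a)=\mathbf 1\{j=1\}$, and for $h\ge2$,

$$\ell_\theta(h,a)=\frac14+\alpha_kp_k\mathbf 1\{j=k\}+\frac{p_{k+1}}4\mathbf 1\{j=k+1\}=\frac14+\frac{p_{k+1}}4\mathbf 1\{j\le k+1\}. \tag{2}$$

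Define $q_1=1$, and $q_h=(1+p_{k+1})/4$ for $h\ge2$. These numbers do not depend on the key.

**Lemma 1.** *For every query $(h,a)$ and a uniformly random key, $\mathbb E_\theta|\ell_\theta(h,a)-q_h|\le1/D$.*

*Proof.* Suppose $h\le H-L$. The layers $h,\dots,h+L-1$ precede $H$ and lie in blocks $k$ and $k+1$. If $h=1$, they all lie in block 1. A mistake in any of them therefore gives $\ell_\theta(h,a)=q_h$. These layers use each symbol of the key once, so the probability of no mistake there is $A^{-L}\le1/D$.

Otherwise $h>H-L\ge(K-1)L$, so $k\ge K\ge2$. Then (2) gives $|\ell_\theta(h,a)-q_h|\le p_{k+1}\le B^{1-K}\le1/D$. ∎

**What can an adaptive learner do?** We compare it with a learner whose observations are generated without the key.

**Lemma 2.** *Let $\theta$ and $\sigma$ be uniform and independent. If an algorithm samples at most $T$ trajectories from $M_{\theta,\sigma}$ and outputs $\widehat\pi$, then $\mathbb E\,V^{\widehat\pi}\le2(T+1)/D$.*

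*Proof.* Let $n=T+1$. We may assume that $n\le D$, and that the algorithm uses exactly $T$ rounds whatever it observes. Add an $n$th round in which it runs $\widehat\pi$ from layer 1. If $r^t$ is the reward in round $t$, then $\mathbb E\,V^{\widehat\pi}=\Pr(r^n=1)$.

*Step 1: the names.* Sample $\sigma$ lazily. For each layer, list $\mathcal X_h$ in an independent, uniformly random order, and give each copy the next unused name when it is first visited. This produces the correct law because, given the past, the name of an unvisited copy is uniform among the unused names.

Define the *blind run* in the same way, except that every visit to a layer shows the next unused name, even if the copy has been visited before. With shared randomness, the real and blind runs agree until some copy is visited twice. There are at most $nH$ visits. Each chooses uniformly among at least $HD^2$ copies, of which at most $n$ were visited earlier. So the two runs differ with probability at most

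$$nH\cdot\frac{n}{HD^2}\le\frac nD .$$

*Step 2: the rewards.* Fix the lists and the learner's random coins, including those used to execute $\widehat\pi$. The key remains uniform. In the blind run, the name shown at a layer depends only on the number of earlier visits to that layer, and no reward arrives before the last action. By induction on $t$, the reset layer and the entire action sequence of round $t$ form a query $(h^t,a^t)$ that is a fixed function of $r^1,\dots,r^{t-1}$. The blind run can therefore be generated from independent uniform variables $U_t\in[0,1]$ by

$$r^t=\mathbf 1\{U_t>\ell_\theta(h^t,a^t)\}.$$

The *null run* uses the same rule for choosing queries and the same $U_t$, but sets $r^t=\mathbf 1\{U_t>q_{h^t}\}$. The blind and null runs agree unless, for some $t$, the variable $U_t$ falls between the two thresholds for the $t$th query *of the null run*. That query is a function of $U_1,\dots,U_{t-1}$, so it is independent of $(\theta,U_t)$. By Lemma 1 and a union bound, these two runs differ with probability at most $n/D$.

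In the null run $r^n=0$, since $h^n=1$ and $q_1=1$. Hence $\Pr(r^n=1)\le2n/D$ in the real run. ∎

The optimal value is $1$, so an algorithm as in part 2 of Proposition 1 has $\mathbb E\,V^{\widehat\pi}\ge\rho/2$. Lemma 2 gives $T+1\ge\rho D/4$, which completes the proof of the proposition. ∎

**Proof of Theorem 1.** Take $A=2$, $L=\lfloor H/2\rfloor$ and $B=2^L$. Then $D=2^L=2^{\Omega(H)}$, and there are $HN=4H^28^L=2^{O(H)}$ states. Enlarge $\Pi$ to all $2^H$ policies that play a fixed action at each layer. The class remains realizable. Neither $C_{\mathsf{all}}$ nor Lemma 2 depends on $\Pi$. ∎

## 3 Upper Bound under Pushforward Concentrability

This section follows [Li26, §3]. We leave the block length $L$ free and do not require it to divide $H$.

**Algorithm (BlockPSDP).** There are $m=\lceil H/L\rceil$ blocks, and block $k$ starts at layer $h_k=(k-1)L+1$. For $k=m,\dots,1$:

1. Collect $n$ trajectories from $\mu_{h_k}$. Play uniformly at random in block $k$, and afterwards follow the part of $\widehat\pi$ already chosen.
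2. On block $k$, let $\widehat\pi$ agree with a policy $\pi\in\Pi$ that maximizes the sample mean of

$$Y(\pi)=(\text{total reward})\cdot\prod_{h\in\text{block }k}A\,\pi(a_h\mid x_h).$$

**Proof of Theorem 2.** We may assume $|\Pi|\ge2$. Set

$$\eta=\frac{\varepsilon}{2mC^{m-1}},\qquad n=\left\lceil\frac{3A^L}{\eta^2}\ln\frac{2m|\Pi|}{\delta}\right\rceil .$$

*Estimation.* Condition on the data collected for the blocks after $k$. Let $J_k(\pi)$ be the expected return from $\mu_{h_k}$ when playing $\pi$ in block $k$ and $\widehat\pi$ afterwards. Then $\mathbb E\,Y(\pi)=J_k(\pi)\le1$ and $0\le Y(\pi)\le A^L$, so $\operatorname{Var}Y(\pi)\le A^L$.

Bernstein's inequality [BLM13, Ch. 2] states that the mean of $n$ i.i.d. variables in $[0,b]$ with variance at most $v$ misses its expectation by more than $\eta$ with probability at most $2\exp(-n\eta^2/(2v+2b\eta/3))$. Apply it with $b=v=A^L$ and take a union bound over $k$ and $\pi$. With probability at least $1-\delta$, every sample mean is within $\eta$ of its expectation. In that case $J_k(\pi^\star)-J_k(\widehat\pi)\le2\eta$ for every $k$.

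*Error propagation.* Let $g_k=V_{h_k}^{\pi^\star}-V_{h_k}^{\widehat\pi}$, which is nonnegative because $\pi^\star$ is optimal everywhere. Let $e_k=\mathbb E_{\mu_{h_k}}g_k$, so that $e_m\le2\eta$. For $k<m$, let $x$ be the state at layer $h_{k+1}$ reached by running $\pi^\star$ from $\mu_{h_k}$. Its law is a mixture of transition laws, and so is at most $C\mu_{h_{k+1}}$ pointwise. Therefore

$$e_k=J_k(\pi^\star)-J_k(\widehat\pi)+\mathbb E\,g_{k+1}(x)\le2\eta+Ce_{k+1}.$$

Since $C\ge1$, it follows that $V^{\pi^\star}-V^{\widehat\pi}=e_1\le2\eta mC^{m-1}=\varepsilon$.

*Number of trajectories.* The algorithm uses

$$mn=O\!\left(\frac{A^LC^{2(m-1)}m^3}{\varepsilon^2}\log\frac{H|\Pi|}{\delta}\right) \tag{3}$$

trajectories. For $L=\lceil\sqrt H\rceil$ we have $L\le2\sqrt H$ and $m-1<H/L\le\sqrt H$, which gives the stated bound. ∎

## 4 Lower Bound under Pushforward Concentrability

It remains to choose different parameters in Proposition 1.

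**Proof of Theorem 3.** Take $A=B=2$ and $L=\lfloor\sqrt H\rfloor$. Then $|\Pi|=2^L$ and $C_{\mathsf{push}}\le8$. Since $K\ge L$, we have $2^{L-1}\le D\le2^L$. So there are at most $8H^24^L=2^{O(\sqrt H)}$ states, and success with constant probability $\rho$ requires at least $\rho2^{L-3}-1=2^{\Omega(\sqrt H)}$ trajectories. ∎

**Dependence on actions and coverage.** The same proposition shows that the exponent in (3), for the best $L$, is also of the right order in $A$ and $C$. Let $A\ge2$ and $C\ge8$, and suppose that $\lambda=\sqrt{H\ln C/\ln A}$ lies in $[1,H/4]$. Put $L=\lceil\lambda\rceil\le2\lambda$ and

$$\Lambda=\sqrt{H\ln A\,\ln C}=\lambda\ln A=\frac{H\ln C}{\lambda}.$$

In (3), $A^LC^{2(m-1)}\le e^{4\Lambda}$. In Proposition 1, take $B=\lfloor C/4\rfloor\ge C^{1/4}$, so that $C_{\mathsf{push}}\le C$. Since $\lfloor y\rfloor-1\ge y/3$ for $y\ge2$, we have $K-1\ge H/(6\lambda)$, and hence $D\ge e^{\Lambda/24}$. In this range, the worst-case sample complexity at constant confidence and constant $\varepsilon\le1/2$ is therefore

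$$\exp\Big(\Theta\big(\sqrt{H\ln A\,\ln C}\big)\Big),$$

up to factors polynomial in $H$ and $\log|\Pi|$.
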